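# A short proof of the convergence of regularized divergences between equivalent Gaussian measures on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minh proved that, for two equivalent non-degenerate Gaussian measures on a separable Hilbert space, the regularized Kullback-Leibler divergence and the regularized Rényi divergences of order $0<r<1$ converge to the true divergences as the regularization vanishes, and he found the limits in closed form. We give a short proof of these statements under the same hypotheses. The regularized divergences and the divergences between finite-dimensional marginals are values of one function along two approximations of the identity operator. One continuity argument therefore gives them a common limit, which martingale convergence identifies as the true divergence. No infinite-dimensional density has to be computed.

## 1 Introduction

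The subject of this note is the relation between two ways of comparing Gaussian measures on an infinite-dimensional Hilbert space $\mathcal H$. The true Kullback-Leibler and Rényi divergences are defined through a Radon-Nikodym derivative. Their regularized versions [5], built on an extension of the Alpha Log-Determinant divergences of [2], are explicit functions of the means and of the covariance operators shifted by $\gamma I$, $\gamma>0$. Minh [6, Theorems 2 and 3] showed that for equivalent non-degenerate measures the two notions agree in the limit $\gamma\to0^+$.

The proof in [6] has two parts. The first computes the limit in $\gamma$, separately for the two kinds of divergence. The second, which is much longer, computes the true divergences. It constructs the Radon-Nikodym derivative from a series of white noise functionals, establishes its integrability, and identifies it by characteristic functions. It then uses fourth moments to integrate the series term by term. Later works, such as [1, 7, 9], quote the results of [6]. The treatment of centered measures in [11] also passes through an explicit density.

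Here we take from [6] the idea of conjugating by the inverse square root of a regularized covariance, which turns the limit in $\gamma$ into a Hilbert-Schmidt limit. We combine it with the classical method of finite-dimensional marginals, familiar from work on the Gaussian dichotomy [3, 8, 12]. Convergence of divergences along increasing $\sigma$-algebras is well known, see [14, Theorem 21], and we prove the case that we need. The exact formulas for centered measures appear already in [4]. For Gaussian measures arising from kernel embeddings, the projected and the regularized Kullback-Leibler divergences have both been used to detect singularity, in [10] and [9] respectively.

**Contributions.** The theorems are those of [6]. What we offer is a simpler proof.

1. We observe that regularization and projection change the closed formula in the same way, so that the two parts of the proof reduce to the same limit (Proposition 1). The white noise mapping, the explicit density and the estimates attached to it are no longer needed. In particular, we neither use nor reprove the density formula of [6].
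2. We prove this limit directly from the resolvent identity, for the Kullback-Leibler divergence and all Rényi orders $0<r<1$ at once.

Apart from elementary integration and operator theory, the proof uses only the algebraic properties of the Fredholm determinant recalled in Section 2 and Lévy's martingale convergence theorem.

**Organization.** Sections 2 and 3 contain the definitions and the statements. Section 4 treats the regularized divergences and Section 5 the true ones. Two elementary lemmas are proved in Section 6.

**Notation.** The space $\mathcal H$ is real, separable and infinite-dimensional. We write $\mathrm{Sym}(\mathcal H)$ and $\mathrm{HS}(\mathcal H)$ for the bounded self-adjoint and the Hilbert-Schmidt operators. The Gaussian measure with mean $m$ and covariance operator $C$ is $\mathcal N(m,C)$, and it is *non-degenerate* if $\ker C=\{0\}$. Throughout,
$$0<r\le 1,\qquad s=1-r,$$
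and the order $r=1$ stands for the Kullback-Leibler divergence.

## 2 Main definitions

### 2.1 True and regularized divergences

**Definition 1 (True divergences).** For probability measures $\nu\ll\mu$ with $p=d\nu/d\mu$,
$$D_1(\nu\|\mu)=\int p\log p\,d\mu,\qquad D_r(\nu\|\mu)=-\frac1{rs}\log\int p^r\,d\mu\quad(r<1).$$

The normalization of $D_r$ is that of [6].

Let $\det$ denote the Fredholm determinant, defined on operators $I+A$ with $A$ trace class. It is multiplicative, and both it and the trace are invariant under conjugation by a bounded invertible operator, see [13]. For $\gamma>0$, the extended determinant of [5] is $\det_X(A+\gamma I)=\gamma\det(I+A/\gamma)$.

**Definition 2 (Regularized divergences [5, 6]).** Let $\mu=\mathcal N(m_0,C_0)$, $\nu=\mathcal N(m,C)$ and $\gamma>0$. Put $\delta=m-m_0$, $K_0=C_0+\gamma I$ and $K=C+\gamma I$. Then
$$D_1^\gamma(\nu\|\mu)=\frac12\langle\delta,K_0^{-1}\delta\rangle+\frac12\operatorname{tr}(K_0^{-1}K-I)-\frac12\log\det(K_0^{-1}K),\tag{1}$$
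and, for $r<1$,
$$D_r^\gamma(\nu\|\mu)=\frac12\langle\delta,(sK+rK_0)^{-1}\delta\rangle+\frac1{2rs}\log\frac{\det_X(sK+rK_0)}{\det_X(K)^{s}\det_X(K_0)^{r}}.\tag{2}$$

These are Definitions 2 and 3 of [6] with the Log-Determinant divergence written out. In (1) the extended trace and determinant of [6] reduce to the ordinary ones, since $K_0^{-1}K-I$ is trace class.

### 2.2 The function $F_r$

Let $A\in\mathrm{Sym}(\mathcal H)\cap\mathrm{HS}(\mathcal H)$ have eigenvalues $a_k<1$. Its Hilbert-Carleman determinant is $\det_2(I-A)=\det[(I-A)e^{A}]$, and we set
$$L(A)=-\log{\det}_2(I-A)=\sum_k\,[-a_k-\log(1-a_k)].$$
The operator $(I-sA)(I-A)^{-s}$ has eigenvalues $1+O(a_k^2)$. It therefore has a Fredholm determinant, and
$$\log\det[(I-sA)(I-A)^{-s}]=\sum_k\,[\log(1-sa_k)-s\log(1-a_k)]=sL(A)-L(sA).\tag{3}$$

**Definition 3.** For such $A$ and for $u\in\mathcal H$,
$$F_r(u,A)=\frac12\langle u,(I-sA)^{-1}u\rangle+\begin{cases}\dfrac12L(A),& r=1,\\[2mm] \dfrac{sL(A)-L(sA)}{2rs},& r<1.\end{cases}$$

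When $A$ is trace class, the series split and give
$$L(A)=-\operatorname{tr}A-\log\det(I-A),\qquad sL(A)-L(sA)=\log\frac{\det(I-sA)}{\det(I-A)^s}.\tag{4}$$

## 3 Main theorems

We work under the hypothesis of [6, Theorems 2 and 3].

**Assumption 1.** The measures $\mu=\mathcal N(m_0,C_0)$ and $\nu=\mathcal N(m,C)$ are non-degenerate and equivalent, with
$$m-m_0=C_0^{1/2}h,\qquad C=C_0^{1/2}(I-S)C_0^{1/2},$$
where $h\in\mathcal H$ and $S\in\mathrm{Sym}(\mathcal H)\cap\mathrm{HS}(\mathcal H)$.

By the Feldman-Hájek theorem, every equivalent non-degenerate pair has such a representation. That theorem plays no part in the proofs. Lemma 1 in Section 6 shows that $I-S\ge cI$ for some $c>0$, so the expressions below are finite.

**Theorem 1 (Limit of the regularized Kullback-Leibler divergence [6, Theorem 2]).** Under Assumption 1,
$$\lim_{\gamma\to0^+}D_1^\gamma(\nu\|\mu)=\frac12\|h\|^2-\frac12\log{\det}_2(I-S)=D_1(\nu\|\mu).$$

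**Theorem 2 (Limit of the regularized Rényi divergences [6, Theorem 3]).** Under Assumption 1, for $0<r<1$,
$$\begin{aligned}\lim_{\gamma\to0^+}D_r^\gamma(\nu\|\mu)&=\frac12\|(I-(1-r)S)^{-1/2}h\|^2+\frac{\log\det[(I-(1-r)S)(I-S)^{r-1}]}{2r(1-r)}\\&=D_r(\nu\|\mu).\end{aligned}$$

The Bhattacharyya and Hellinger distances are $D_B=\frac14D_{1/2}$ and $D_H=\sqrt{2(1-e^{-D_B})}$. Their regularized versions $D_B^\gamma$ and $D_H^\gamma$ are the same functions of $D^\gamma_{1/2}$.

**Corollary 1 (Limits of the regularized Bhattacharyya and Hellinger distances [6, Corollary 1]).** Under Assumption 1,
$$\lim_{\gamma\to0^+}D_B^\gamma(\nu\|\mu)=\tfrac18\|(I-\tfrac12S)^{-1/2}h\|^2+\tfrac12\log\det[(I-\tfrac12S)(I-S)^{-1/2}]=D_B(\nu\|\mu),$$
and $\lim_{\gamma\to0^+}D_H^\gamma(\nu\|\mu)=D_H(\nu\|\mu)$.

By (3), the two theorems together say that
$$\lim_{\gamma\to0^+}D_r^\gamma(\nu\|\mu)=F_r(h,S)=D_r(\nu\|\mu),\qquad 0<r\le1.\tag{5}$$

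## 4 Limiting behavior of the regularized divergences

From here on Assumption 1 is in force. Let $(e_k)$ be an orthonormal basis of $\mathcal H$ with $C_0e_k=\lambda_ke_k$, where $\lambda_k>0$. Both equalities in (5) rest on the following statement.

**Proposition 1.** Let $T_n\in\mathrm{Sym}(\mathcal H)$ satisfy $\|T_n\|\le1$ and $T_nx\to x$ for every $x\in\mathcal H$. Then $F_r(T_nh,T_nST_n)$ is defined for every $n$, and
$$\lim_{n\to\infty}F_r(T_nh,T_nST_n)=F_r(h,S).$$

*Proof.* Put $S_n=T_nST_n$. Since $S_n-S=T_nS(T_n-I)+(T_n-I)S$, and $S(T_n-I)$ is the adjoint of $(T_n-I)S$,
$$\|S_n-S\|_{\rm HS}^2\le4\|(T_n-I)S\|_{\rm HS}^2=4\sum_k\|(T_n-I)Se_k\|^2\longrightarrow0.$$
The last step is dominated convergence, with $\|(T_n-I)Se_k\|\le2\|Se_k\|$.

By Lemma 1, $S\le(1-c)I$ with $0<c\le1$. Hence $S_n\le(1-c)T_n^2\le(1-c)I$, so $F_r(T_nh,S_n)$ is defined. Moreover, $I-tS\ge cI$ and $I-tS_n\ge cI$ for $0\le t\le1$, and the resolvent identity gives
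$$\sup_{0\le t\le1}\|(I-tS_n)^{-1}-(I-tS)^{-1}\|\le c^{-2}\|S_n-S\|\longrightarrow0.$$
As $T_nh\to h$, the quadratic term of $F_r$ converges.

For the other term, let $0\le\theta\le1$ and let $A$ be as in Section 2.2. Summing the identity $-\theta a-\log(1-\theta a)=\int_0^\theta ta^2(1-ta)^{-1}dt$ over the eigenvalues of $A$ yields
$$L(\theta A)=\int_0^\theta t\,\langle A,(I-tA)^{-1}A\rangle_{\rm HS}\,dt.$$
By the two limits above, the integrand for $A=S_n$ converges uniformly to the integrand for $A=S$. Thus $L(S_n)\to L(S)$ and $L(sS_n)\to L(sS)$. ∎

The last paragraph proves a special case of the continuity of $\det_2$ in the Hilbert-Schmidt norm [13, Theorem 6.5].

Regularization corresponds to the operators
$$T_\gamma=C_0^{1/2}(C_0+\gamma I)^{-1/2}.$$
For the determinant terms, the next computation is the one made in [6, Sections 4 and 5].

**Proposition 2.** For every $\gamma>0$,
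$$D_r^\gamma(\nu\|\mu)=F_r(T_\gamma h,T_\gamma ST_\gamma).$$

*Proof.* Put $u=T_\gamma h=K_0^{-1/2}\delta$ and $A=T_\gamma ST_\gamma=K_0^{-1/2}(C_0-C)K_0^{-1/2}$. Then $A$ is trace class, and
$$tK+(1-t)K_0=K_0^{1/2}(I-tA)K_0^{1/2},\qquad0\le t\le1.\tag{6}$$
Taking $t=s$ shows that the quadratic term in (1) or (2) equals $\frac12\langle u,(I-sA)^{-1}u\rangle$.

If $r=1$, then $K_0^{-1}K$ is conjugate to $I-A$ by (6). By (4), the remaining terms of (1) add up to $\frac12L(A)$.

If $r<1$, note that the right side of (6) is conjugate to $K_0(I-tA)$. Its extended determinant is therefore $\det_X(K_0)\det(I-tA)$. Using this for $t=s$ and $t=1$, the quotient in (2) becomes $\det(I-sA)/\det(I-A)^s$, and (4) applies again. ∎

*Proof (of the first equality in (5)).* The $T_\gamma$ are self-adjoint contractions, and
$$T_\gamma e_k=\sqrt{\lambda_k/(\lambda_k+\gamma)}\;e_k\longrightarrow e_k\qquad(\gamma\to0^+).$$
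Hence $T_\gamma x\to x$ for every $x$. Apply Propositions 1 and 2 along an arbitrary sequence $\gamma_n\to0^+$. ∎

## 5 Exact divergences between equivalent Gaussian measures

We now replace $T_\gamma$ by the orthogonal projection $P_n$ onto the span of $e_1,\dots,e_n$. Let
$$\xi_k(x)=\lambda_k^{-1/2}\langle x-m_0,e_k\rangle,$$
and let $\mu_n$ and $\nu_n$ be the laws of $(\xi_1,\dots,\xi_n)$ under $\mu$ and $\nu$.

**Proposition 3.** For every $n$,
$$D_r(\nu_n\|\mu_n)=F_r(P_nh,P_nSP_n).$$

*Proof.* Under $\mu$ the $\xi_k$ are independent standard Gaussian variables. Under $\nu$ they are jointly Gaussian, with means $\langle h,e_k\rangle$ and covariances
$$(\lambda_j\lambda_k)^{-1/2}\langle e_j,Ce_k\rangle=\langle e_j,(I-S)e_k\rangle.$$
Identifying $\mathbb R^n$ with $P_n\mathcal H$, we get $\mu_n=\mathcal N(0,I)$ and $\nu_n=\mathcal N(P_nh,I-P_nSP_n)$. The orthogonal complement of $P_n\mathcal H$ contributes nothing to $F_r(P_nh,P_nSP_n)$. The claim is thus the usual formula in $\mathbb R^n$, which is Lemma 2. ∎

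**Proposition 4.** $\displaystyle\lim_{n\to\infty}D_r(\nu_n\|\mu_n)=D_r(\nu\|\mu)$.

We use Lévy's theorem [15, Section 14.2]: if $p$ is an integrable random variable and the $\sigma$-algebras $\mathcal F_n$ increase and generate $\mathcal F$, then $E[p\mid\mathcal F_n]\to E[p\mid\mathcal F]$ almost surely.

*Proof.* Let $p=d\nu/d\mu$ and $\mathcal F_n=\sigma(\xi_1,\dots,\xi_n)$. The density of $\nu$ with respect to $\mu$ on $\mathcal F_n$ is
$$p_n=E_\mu[p\mid\mathcal F_n]=\frac{d\nu_n}{d\mu_n}(\xi_1,\dots,\xi_n).$$
The $\xi_k$ generate the Borel $\sigma$-algebra of $\mathcal H$, so $p_n\to p$ $\mu$-almost surely. For continuous convex $\varphi:[0,\infty)\to[0,\infty)$, Fatou's lemma and the conditional Jensen inequality give
$$\int\varphi(p)\,d\mu\le\liminf_n\int\varphi(p_n)\,d\mu\le\limsup_n\int\varphi(p_n)\,d\mu\le\int\varphi(p)\,d\mu.$$
Take $\varphi(t)=t\log t-t+1$ if $r=1$, and $\varphi(t)=s+rt-t^r$ if $r<1$. Since $p_n$ and $p$ have integral $1$, we obtain
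$$\int p_n\log p_n\,d\mu\to\int p\log p\,d\mu,\qquad\int p_n^r\,d\mu\to\int p^r\,d\mu>0.$$
By Definition 1, this is the assertion. ∎

*Proof (of Theorems 1 and 2 and Corollary 1).* Propositions 4, 3 and 1, the last with $T_n=P_n$, give
$$D_r(\nu\|\mu)=\lim_nD_r(\nu_n\|\mu_n)=\lim_nF_r(P_nh,P_nSP_n)=F_r(h,S).$$
This is the second equality in (5), and the first was proved in Section 4. The corollary follows from the case $r=\frac12$. ∎

## 6 Miscellaneous technical results

The two lemmas of this section do not depend on Sections 4 and 5.

**Lemma 1.** Under Assumption 1, $I-S\ge cI$ for some $0<c\le1$.

*Proof.* The range of $C_0^{1/2}$ is dense, so it suffices to find $c>0$ with $C\ge cC_0$. If there is none, choose $x_j$ with $\langle x_j,C_0x_j\rangle=1$ and $\langle x_j,Cx_j\rangle\to0$, and put $f_j(x)=\langle x-m,x_j\rangle$. Chebyshev's inequality gives $\nu(|f_j|>1)\to0$. Hence $\mu(|f_j|>1)\to0$, because $\mu\ll\nu$. But under $\mu$ each $f_j$ is Gaussian with variance $1$, so $\mu(|f_j|\le1)\le2/\sqrt{2\pi}<1$. This is a contradiction. ∎

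**Remark.** Equivalence is needed in Lemma 1. If $S$ is the orthogonal projection onto a unit vector outside the range of $C_0^{1/2}$, then $C_0^{1/2}(I-S)C_0^{1/2}$ is injective while $I-S$ is not. So strict positivity of $I-S$ does not follow from non-degeneracy alone, contrary to an auxiliary proposition in Section 6 of the arXiv version of [6]. The main theorems there assume equivalence and are unaffected.

**Lemma 2.** Let $u\in\mathbb R^n$, and let $A$ be a symmetric $n\times n$ matrix with $I-A$ positive definite. Then
$$D_r\big(\mathcal N(u,I-A)\,\|\,\mathcal N(0,I)\big)=F_r(u,A).$$

*Proof.* After a rotation, $A$ is diagonal. Both measures are then products, and both sides are sums over the coordinates. We may therefore take $n=1$ and $A=a<1$. With $b=1-a$, the density $p$ of $\mathcal N(u,b)$ with respect to $\mathcal N(0,1)$ satisfies
$$\log p(x)=\frac12\Big[x^2-\frac{(x-u)^2}{b}-\log b\Big].$$
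The mean of $\log p$ under $\mathcal N(u,b)$ is $\frac12[u^2+b-1-\log b]=F_1(u,a)$.

For $r<1$, complete the square:
$$sx^2+\frac{r(x-u)^2}{b}=\frac{1-sa}{b}\Big(x-\frac{ru}{1-sa}\Big)^2+\frac{rs\,u^2}{1-sa}.$$
It follows that
$$\int p^r\,d\mathcal N(0,1)=\frac{b^{s/2}}{\sqrt{1-sa}}\exp\Big(-\frac{rs\,u^2}{2(1-sa)}\Big)=\exp\big(-rs\,F_r(u,a)\big).\qquad∎$$
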